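# Discrete Choice under Risk with Monotone Errors: A Characterization of Limited Consideration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which errors can be combined with expected utility if more risk averse decision makers are to choose safer alternatives more often. Errors may be nonadditive, correlated, and specific to each decision maker, but they depend on a lottery only through its expected utility and its position in the menu. We prove that choices are monotone in risk aversion, for every assignment of lotteries to positions, if and only if they follow a limited consideration model with a common distribution of consideration sets. This holds on insurance deductible menus when preferences are varied enough (CRRA with heterogeneous wealth suffices). There, the distance from limited consideration is at most five times the largest violation of monotonicity. On general menus ordered by risk, it holds for any two decision makers strictly ranked by risk aversion. As a result, given a known one-parameter family of preferences, no three-way ties, and an exogenous price shifter with large support that moves demand, monotonicity identifies the distribution of preferences. Other monotone errors exist for CARA utility on deductible menus. For that case we obtain identification under an unknown additive monetary error, given large price support, local variation in claim probabilities, and consideration independent of preferences.

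## 1 Introduction

This paper studies which errors a researcher may combine with expected utility when she estimates risk preferences from discrete choices. Some error is needed, because decision makers (DMs) are seen choosing alternatives that no type would rank first. The specification matters. In the auto collision data of Barseghyan, Molinari, and Thirkettle (2021, henceforth BMT), mean absolute risk aversion is 0.0038 under limited consideration and 0.0014 under a Mixed Logit.

A natural way to discipline the error is *monotonicity*: a more risk averse DM should choose safer alternatives more often. Logit and probit fail this test (Wilcox, 2011; Apesteguia and Ballester, 2018). BMT show that limited consideration passes it when consideration is independent of preferences, and they identify the preference distribution under that model. They leave open whether limited consideration is one acceptable error among many.

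Our first contribution is to prove the converse of their monotonicity result. We give each DM her own error structure, under which the perceived value of each position in the menu is a random nondecreasing function of the expected utility placed there. We require monotonicity however the lotteries are assigned to positions. Then all DMs must behave as if they drew a consideration set from one common distribution and chose its best element without further error. We establish this in three settings:

- On deductible menus, for all risk averse DMs, or for CRRA DMs who differ in risk aversion and wealth (Theorem 1). This version is quantitative: nearly monotone errors are close to limited consideration.
- On menus ordered by risk, for any two DMs strictly ranked by risk aversion, however small the stakes (Theorem 2).
- On the same menus, for two CARA populations with different preference distributions, when errors are independent of preferences and added to an unbounded index (Theorem 3). This covers the Mixed Logit.

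Our second contribution is to locate the limits of the characterization. Additive errors remain monotone for CARA DMs on deductible menus. Suitably normalized, they also remain monotone on menus with four prizes. For CARA DMs and menus in which each pair leaves some type indifferent, a monotone logit exists exactly when the range of risk aversion times the range of prizes is at most 4.

Our third contribution is to identify preferences without choosing an error distribution. Under monotonicity on ordered menus, one exogenous price shifter with large support identifies any distribution on a known, compact, one-parameter family of preferences, provided demand responds to price and there are no three-way ties (Theorem 4 and Corollary 1). For CARA DMs on deductible menus, we allow an unknown additive monetary error that may depend on preferences. Large price support and local variation in claim probabilities then identify the distribution of risk aversion, provided consideration is independent of preferences and some DMs consider two contracts (Theorem 5).

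Section 2 sets up the model, Section 3 characterizes monotone errors, and Section 4 turns to identification. Section 5 relates the results to earlier work. Proofs are in the Appendix.

## 2 Preferences and Errors

### 2.1 A Market for Insurance

A menu has $D\ge2$ positions, $\mathcal D=\{1,\dots,D\}$. A claim occurs with probability $\mu\in(0,1)$. The contract in position $j$ has premium $p_j$ and deductible $d_j>0$. It pays $h_j=-p_j$ without a claim and $l_j=-p_j-d_j$ with one. The contracts form a **deductible menu** if, of any two, one has the strictly higher $l$ and the other has the strictly higher $h$.

A DM with constant absolute risk aversion (CARA) $\nu$ has certainty equivalent

$$c_\nu(j)=-p_j-\int_0^{d_j}\Lambda(z+\nu t)\,dt,\qquad \Lambda(s)=\frac1{1+e^{-s}},\quad z=\log\frac{\mu}{1-\mu}.\tag{1}$$

### 2.2 Comparative Risk Aversion

In general, alternatives are finitely supported lotteries on an open interval $Y$. A DM has a continuous, strictly increasing Bernoulli utility $u$ on an open interval $Y_u\subseteq Y$. DM $v$ is **more risk averse** than DM $u$ if $Y_v\subseteq Y_u$ and $v=\phi\circ u$ on $Y_v$ for a concave $\phi$.

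Let $G_L$ be the distribution function of lottery $L$. We call $S$ **safer** than $R$ if $G_R-G_S$ takes both signs, is nonnegative below some $y^*$, and is nonpositive above it. Thus neither lottery first-order dominates the other. A menu is **ordered** if its lotteries are linearly ordered by safety. Every deductible menu is ordered. The next fact is standard (Diamond and Stiglitz, 1974).

**Fact 1.** *If $u$ strictly prefers the safer of two lotteries, so does every more risk averse DM.*

### 2.3 Errors

A **profile** is a vector $c=(c_1,\dots,c_D)$ of distinct certainty equivalents. We evaluate choices only at menus where the DMs concerned have no indifferences.

**Definition 1 (Error structure).** An error structure for $u$ is a random vector of nondecreasing functions $W_j:Y_u\to[-\infty,\infty]$, $j\in\mathcal D$, whose distribution does not depend on the menu. At profile $c$ the DM chooses the maximizer of $W_j(c_j)$, which is assumed almost surely unique.

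Examples include $W_j(c)=u(c)/\sigma+\varepsilon_j$ and $W_j(c)=c+\varepsilon_j$, as well as multiplicative errors, trembles, and inertia. We place no restriction on dependence across positions. Different DMs may have unrelated error structures, so every normalization of utility is covered.

**Definition 2 (Limited consideration).** A mechanism $Q$ is a distribution over nonempty sets $K\subseteq\mathcal D$. Under limited consideration, $W_j(c)=c$ for $j\in K$ and $W_j(c)=-\infty$ otherwise. An error structure is *equivalent* to limited consideration if it generates the same choice probabilities at every profile.

**Definition 3 (Reversal).** Let $v$ be more risk averse than $u$. A reversal is an ordered menu and a number $J$ such that $u$ chooses one of the $J$ safest lotteries with higher probability than $v$. Its size is the difference between the two probabilities. The lotteries may occupy the positions in any order.

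Absence of reversals is BMT's Generalized Preference Monotonicity, imposed for every assignment of lotteries to positions. For exchangeable errors, such as those of the logit, the assignment is irrelevant.

A **top set** at $c$ consists of the $J$ best positions, for some $1\le J<D$. Let $T^u_B(c)$ be the probability that $u$ chooses from the top set $B$. These numbers determine all choice probabilities. Under limited consideration they equal

$$q(B)\equiv Q(K\cap B\neq\emptyset),$$

and $q$ determines $Q$ by inclusion–exclusion.

## 3 Monotone Errors

Table 1 summarizes this section.

**Table 1: Errors without reversals**

| Result | DMs | Menus | Conclusion |
|---|---|---|---|
| Theorem 1 | A rich class | Deductible | Limited consideration only |
| Theorem 2 | Any strictly ranked pair | Ordered | Limited consideration only |
| Theorem 3 | Distinct CARA populations, additive errors | Ordered | Limited consideration only |
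| Proposition 1(i) | CARA | Deductible | Additive errors survive |
| Proposition 1(ii) | Any | Four prizes | Additive errors survive |
| Propositions 1(iii), 2 | CARA | Contested | Logit survives iff $\bar\nu M\le4$ |

### 3.1 Deductible Menus

Start with two contracts. If the better contract is the safer one, monotonicity says that a more risk averse DM errs less often. If it is the riskier one, she must err more often. Errors cannot tell these cases apart, since they see only certainty equivalents. When $\mu$ is near zero or one, all DMs have almost the same certainty equivalents. Hence all must err equally often at given certainty equivalents.

Next, a rise in risk aversion can shrink a large gap in favor of the safer contract to almost nothing. So large gaps can be no easier to detect than small ones, and only the ranking can matter. Finally, an error structure that responds only to rankings turns out to be limited consideration.

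The argument needs enough variety in preferences.

**Assumption R (Rich class).** All DMs in the class $\mathcal U$ have concave utility, and $\mathcal U$ contains the risk neutral DM $u_0(y)=y$ on $Y$. In addition, either

- (a) $\mathcal U$ contains every strictly increasing concave function on $Y$; or
- (b) $Y=(-\infty,0)$, and for every wealth level $w>0$, $\mathcal U$ contains the CRRA utilities $\log(w+y)$ and $-1/(w+y)$ on $(-w,0)$.

**Theorem 1.** *Suppose Assumption R holds, and give each DM in $\mathcal U$ an arbitrary error structure. Let $r\ge0$ bound the size of all reversals on deductible menus. Then there is a single mechanism $Q$ such that, for every $u\in\mathcal U$, every profile $c$, and every top set $B$,*

$$q(B)-5r\ \le\ T^u_B(c)\ \le\ q(B)+r .$$

*For the risk neutral DM, $q(B)-4r\le T^{u_0}_B(c)\le q(B)$. In particular, there are no reversals on deductible menus if and only if all error structures are equivalent to limited consideration with the same mechanism.*

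The theorem derives two features that BMT's basic model assumes: errors take the form of consideration sets, and consideration is independent of preferences. The constants depend on neither $D$ nor $Y$.

The theorem also shows that reversals can be large. In case (b), suppose the risk neutral DM follows a logit with any scale. Her probability of choosing the best contract ranges over $(1/D,1)$, so $r\ge(1-1/D)/4$. With five contracts, $r$ is at least 20 percentage points, whatever errors the other DMs are given.

### 3.2 Two Decision Makers

Variety in menus can replace variety in preferences.

**Theorem 2.** *Let $u$ and $v$ be defined on $Y$, with $v$ a concave and non-affine transformation of $u$. Give each an arbitrary error structure. There are no reversals on ordered menus if and only if both error structures are equivalent to limited consideration with the same mechanism.*

The proof uses five prizes $y_0<\dots<y_4$ at a time. It therefore also covers errors that depend on the set of prizes, such as Wilcox's contextual utility. If $v$ is not affine in $u$ on the middle three prizes, absence of reversals forces limited consideration at all profiles in $(y_1,y_3)^D$.

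### 3.3 Populations

One might hope that reversals disappear after averaging over preferences. Consider two populations of CARA DMs on $Y=\mathbb R$. Population $i$ has distribution $F_i$ on $[0,\bar\nu]$, and its error structure varies measurably with $\nu$. Given a ranking and a top set $B$, let $\omega_i(\nu)$ be $\sup T_B-\inf T_B$ over profiles with that ranking, for type $\nu$ in population $i$. It is zero under limited consideration.

**Theorem 3.** *Suppose that, on every ordered menu and for every $J$, population 2 chooses one of the $J$ safest lotteries at least as often as population 1. Then, for every ranking and top set,*

$$\omega_1(\nu)\,dF_1(\nu)=\omega_2(\nu)\,dF_2(\nu).$$

*Suppose further that in each population $W_j(c)=\phi_\nu(c)+\varepsilon_j$, where $\phi_\nu$ is continuous, strictly increasing, and unbounded, and $\varepsilon\in[-\infty,\infty)^D$ is independent of $\nu$. Then either $F_1=F_2$, or both populations follow limited consideration with the same mechanism.*

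Thus two CARA Mixed Logit populations with different distributions of risk aversion are never ranked by their choices, even if one distribution first-order dominates the other.

### 3.4 Exceptions

For CARA types in $[0,\bar\nu]$, call an ordered menu **contested** if each pair of its lotteries leaves some type in $[0,\bar\nu]$ indifferent.

**Proposition 1.** *Additive errors with the same distribution for all DMs produce no reversals in each of the following cases.*

- *(i) DMs are CARA, menus are deductible menus, and errors are added to certainty equivalents.*
- *(ii) Menus use four fixed prizes $y_0<\dots<y_3$, and errors are added to expected utility normalized by $u(y_2)-u(y_1)=1$.*
- *(iii) DMs are CARA with $\nu\in[0,\bar\nu]$, $Y=(0,M)$, $\bar\nu M\le4$, and menus are contested. Errors are added to expected utility normalized by $u_\nu'(y)=\exp\{M\nu^2/(2\bar\nu)-\nu y\}$.*

For binary choice, part (i) is in Keffert and Schweizer (2024). Part (ii) shows that five prizes are needed in Theorem 2, and it gives a monotone logit for the design of Holt and Laury (2002). The constant in part (iii) is sharp.

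**Proposition 2.** *Let DMs be CARA with $\nu\in[0,\bar\nu]$, let $Y=(0,M)$, and let $\bar\nu M>4$. Suppose arbitrary error structures produce no reversals on contested menus. If $\nu\in(0,\bar\nu)$ and $1/\nu+1/(\bar\nu-\nu)<M$, then every point of $Y$ has a neighborhood $I$ such that type $\nu$ follows limited consideration at all profiles in $I^D$.*

The condition holds at $\nu=\bar\nu/2$, so no normalization of logit or probit survives when $\bar\nu M>4$.

## 4 Identification

From now on contracts occupy fixed positions, from riskiest (1) to safest ($D$). Preferences belong to a known family indexed by $\nu\in[0,\bar\nu]$, and $F$ is any Borel distribution on this interval. The researcher observes the vector $P$ of choice probabilities at almost every value of the regressors.

**Assumption I0.** The regressors are independent of preferences and errors.

### 4.1 A Single Price Shifter

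Let $x$ be a scalar that moves all prices.

**Assumption T (Single crossing, no three-way ties).** For each $j<k$ there is a continuous, strictly increasing threshold $t_{jk}:[0,\bar\nu]\to\mathbb R$. Type $\nu$ strictly prefers $k$ when $x<t_{jk}(\nu)$, is indifferent at equality, and strictly prefers $j$ otherwise. No type is ever indifferent among three contracts.

Under Assumption T, the set of contracts that type $\nu$ prefers to both $j$ and $k$ at $x=t_{jk}(\nu)$ does not depend on $\nu$. Let $\lambda_{jk}$ be the probability that $K$ contains $j$ and $k$ and misses this set. It is the share of DMs who switch between $j$ and $k$ at their threshold.

**Assumption I1.** The density of $x$ is positive on $(x_L,x_H)$. Moreover, $x_H>t_{jk}(\bar\nu)$ for every pair, and $x_L<t_{jk}(0)$ for some pair with $\lambda_{jk}>0$.

**Theorem 4.** *Suppose consideration is limited and independent of preferences, and Assumptions I0, T, and I1 hold. Then $F$ is identified, with the mechanism unknown and unrestricted.*

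BMT's Theorem 1 requires a continuous density that is positive on a known support. It also requires an ordering of the first contract's cutoffs and joint consideration of the first two contracts. Theorem 4 drops these conditions. In exchange it excludes all three-way ties, as they do in their application.

**Corollary 1.** *Suppose the types are defined on a common interval and strictly ranked by risk aversion. Give them arbitrary error structures with no reversals on ordered menus. Let Assumptions I0 and T hold, and let $x$ have positive density on an open interval containing all thresholds. Then $F$ is identified if and only if demand is not constant in $x$.*

### 4.2 Unknown Additive Errors

Corollary 1 requires monotonicity beyond the market being studied. A researcher who wants it only for CARA DMs on deductible menus may also use the additive errors of Proposition 1(i). We now allow all of these errors, and more. Let

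$$p_j=g_jx+p_0,\qquad g_1<\dots<g_D,\qquad d_1>\dots>d_D,$$

and let the DM maximize $c_\nu(j)+\varepsilon_j$. The distribution of $\varepsilon\in[-\infty,\infty)^D$ is unknown, and $K=\{j:\varepsilon_j>-\infty\}$ is nonempty. This model nests limited consideration, logit and probit in certainty equivalents, switching costs, and their combinations.

If $\varepsilon$ may depend on $\nu$, price variation at a fixed $\mu$ reveals nothing about $F$. To see this, draw $\nu'$ independently from any $F'$, and set $\varepsilon_j'=\varepsilon_j+c_\nu(j)-c_{\nu'}(j)$. Then $\varepsilon'$ does not depend on $x$, and $(\nu',\varepsilon')$ makes the same choices. A second common regressor changes the conclusion.

**Theorem 5.** *In this model, suppose Assumption I0 holds and $(x,\mu)$ has positive density on $\mathbb R\times\mathcal M$, for an open interval $\mathcal M$. Suppose $K$ is independent of $\nu$ and $\Pr(|K|\ge2)>0$. The finite errors may depend on $\nu$, on $K$, and on one another in any way. Then $F$ is identified.*

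The reason is that the errors cancel from the area between two demand curves. Writing $z$ for the log-odds of a claim, we show that

$$\lim_{R\to\infty}\int_{-R}^{R}\sum_j g_j\,[P_j(x,z)-P_j(x,z_0)]\,dx=\Psi(z)-\Psi(z_0),\tag{2}$$

$$\Psi(z)=\iint\Lambda(z+\nu t)\,\pi(t)\,dt\,dF(\nu),\qquad \pi(t)=\Pr(d_{\max K}<t<d_{\min K}).$$

The weight $\pi$ is observed at extreme prices, and (2) can be solved for $F$. A bounded price range suffices if it contains every price at which a DM switches.

## 5 Discussion

Earlier work on monotonicity falls into two groups. The first establishes failures. Wilcox (2011), Blavatskyy (2011), and Apesteguia and Ballester (2018) find them in standard random utility models. Behind several of these failures is the observation of Ross (1981) that greater risk aversion need not raise the premium between two risky lotteries. Closest to us, Sung and Wincelberg (2026), whose term "reversal" we borrow, show among other things that CARA and CRRA models with Fechnerian noise have reversals for any pair of coefficients and noise structures. Keffert and Schweizer (2024) observe that the criterion of Apesteguia and Ballester excludes choice probabilities that strictly increase with the premium, and is ordinal in that sense. To our knowledge, no earlier paper determines which errors survive, shows that they are limited consideration, or bounds the distance to that model.

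The second group restores monotonicity by changing the model or the criterion. Wilcox rescales errors by the range of prizes, which works for mean-preserving spreads on three prizes. Apesteguia and Ballester randomize the preference parameter. Blavatskyy (2014) and Keffert and Schweizer let choice depend on an index computed from the whole menu. These last three models lie outside Definition 1, and we make no claim against them. Keffert and Schweizer also argue that monotonicity should be demanded only on some menus. Theorem 1 uses only two-prize lotteries with a common probability, which they accept for CARA and CRRA preferences.

Limited consideration goes back to Manski (1977). Its representation through the capacity $q$ appears in Aguiar (2017), and its representation through errors in $\{-\infty,0\}$ is BMT's Proposition 5. Theorem 4 keeps BMT's idea of starting from the end of the support, but uses transitivity in place of their recursion. Theorem 5 builds on the envelope formula of McFadden (1981), which Allen (2024) extends to limited consideration, and on the recovery of means from a special regressor (Lewbel, 2000). Barseghyan and Molinari (2023) point to claim probabilities as a potentially useful source of variation. Barseghyan, Coughlin, Molinari, and Teitelbaum (2021) give bounds when choice sets may depend on preferences and regressors.

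Two limitations remain. First, the characterization lets lotteries occupy any position. If the safest contract always has the same position, attention can shift toward it as risk aversion rises without creating reversals. Second, our identification results come without rates of convergence. Theorem 5 in particular relies on expected utility being linear in $\mu$, and on an ill-posed inversion.

## Appendix: Proofs

**Proof of Fact 1.** Write $v=\phi\circ u$. The right derivative $\phi'$ is positive and nonincreasing, so

$$E_Sv-E_Rv=\int(G_R-G_S)\,\phi'(u)\,du\ \ge\ \phi'(u(y^*))\,(E_Su-E_Ru).\qquad\blacksquare$$

By Fact 1, a more risk averse DM picks a weakly safer element from each $K$. A common mechanism therefore produces no reversals (BMT, Proposition 4). This proves the "if" parts of Theorems 1 and 2.

Below we fix a ranking and a top set. After relabeling, the profiles with that ranking are $\mathcal C=\{c:c_1>\dots>c_D\}$, and $B=\{1,\dots,J\}$. We drop the subscript $B$. For $c,c'\in\mathcal C$, write $c\sqsubset c'$ if $c_j<c_j'$ for all $j\in B$ and $c_j>c_j'$ for all $j\notin B$. Since

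$$T(c)=\Pr\Big(\max_{j\in B}W_j(c_j)>\max_{k\notin B}W_k(c_k)\Big),$$

$c\sqsubset c'$ implies $T(c)\le T(c')$.

**Lemma A.1.** *Given an error structure and an open interval $I\subseteq Y_u$, there is a mechanism $Q$ such that $\sup_{\mathcal C\cap I^D}T=q(B)$ for every ranking and top set. Hence, if each such $T$ is constant, the DM follows limited consideration on $I^D$.*

*Proof.* Let $K$ be the random set of positions $j$ such that $W_j(a)>\max_{k\ne j}W_k(b)$ for some rational $a,b\in I$. The unique maximizer at any profile in $I^D$ belongs to $K$. So $K\neq\emptyset$ almost surely, and $T\le\Pr(K\cap B\ne\emptyset)$.

Take $c^n\in\mathcal C\cap I^D$ with $c^n_j\to\sup I$ for $j\in B$ and $c^n_k\to\inf I$ for $k\notin B$. If $j\in K\cap B$, then eventually $W_j(c^n_j)\ge W_j(a)>W_k(b)\ge W_k(c^n_k)$ for all $k\notin B$. Fatou's lemma gives the reverse inequality. Let $Q$ be the distribution of $K$. ∎

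**Proof of Theorem 1.** Let $v$ be more risk averse than $u$. Suppose a deductible menu gives them profiles $c^u,c^v\in\mathcal C$. If safety decreases with the position, then $B$ contains the safest contracts, and

$$T^u(c^u)\le T^v(c^v)+r.\tag{S}$$

If safety increases with the position, then $B$ contains the riskiest contracts, and

$$T^v(c^v)\le T^u(c^u)+r.\tag{R}$$

*Step 1: Transfers between DMs.* Let $c\sqsubset c'$ lie in $Y_u^D$. We claim that

$$T^u(c)\le T^v(c')+r\ \text{ if }c'\in Y_v^D,\qquad T^v(c)\le T^u(c')+r\ \text{ if }c\in Y_v^D.\tag{A.1}$$

In either case there is $c^*\in Y_v^D$ with $c\sqsubset c^*\sqsubset c'$.

For the first inequality, set $l_j=c_j^*$, choose $c_1^*<h_1<\dots<h_D$ in $Y_v$, and let $\mu\to1$. Both profiles converge to $c^*$, so eventually $c\sqsubset c^u$ and $c^v\sqsubset c'$. Apply (S).

For the second, set $h_j=c_j^*$, choose $l_1<\dots<l_D<c_D^*$ in $Y_v$, let $\mu\to0$, and apply (R).

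Now write $T^0$ for $T^{u_0}$, and fix arbitrary $c,c'\in\mathcal C\cap Y^D$. Steps 2 to 4 show that $T^0(c)\le T^0(c')+4r$. Choose $\hat c\in Y^D$ with $c\sqsubset\hat c$, a point $b'\in(c'_{J+1},c'_J)$, and a point $b\in Y$ with $b<\min\{\hat c_D,b'\}$. In case (b), set $w=-b$.

*Step 2: A menu that straddles $b$.* There are a smooth $\tilde u\in\mathcal U$ and a two-prize lottery $(l,h)$ with mean $b'$ whose certainty equivalent for $\tilde u$ is $b$.

- In case (a), fix $l<b<b'<h$ in $Y$ and choose the probability to match the mean. As a CARA coefficient rises from $0$ to $\infty$, the certainty equivalent falls continuously from $b'$ to $l$. Let $\tilde u$ be CARA with the coefficient $\alpha$ at which it equals $b$.
- In case (b), let $\tilde u=\log(w+1+y)$ and fix $h\in(b',0)$. Let $l$ fall from $b'$ to $-w-1$, adjusting the probability to keep the mean. The certainty equivalent moves continuously from $b'$ to $-w-1$, so it passes through $b$.

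For small $\kappa>0$, the certainty equivalent of $(l-\kappa s,\,h+s)$ has a positive derivative in $s$ at zero, for both $u_0$ and $\tilde u$. Place in position $j$ the contract with $s=\eta(J+\tfrac12-j)$. Safety increases with $j$.

For small $\eta>0$, the profile $\tilde c$ of $\tilde u$ lies in $\mathcal C$ and satisfies $\tilde c_{J+1}<b<\tilde c_J$. The profile $c^0$ of $u_0$ lies in $\mathcal C$, and its entries are so close to $b'$ that $c^0\sqsubset c'$. By (R),

$$T^{\tilde u}(\tilde c)\le T^0(c')+r.\tag{A.2}$$

Let $I=(\tilde c_{J+1},\tilde c_J)$. Every $f\in\mathcal C\cap I^D$ satisfies $f\sqsubset\tilde c$.

*Step 3: Collapsing $\hat c$ into $I$.* We find $u,v\in\mathcal U$, with $v$ more risk averse than both $u$ and $\tilde u$, and a menu whose safety decreases with $j$. The menu gives $u$ the profile $\hat c$ and gives $v$ a profile $f\in\mathcal C\cap I^D$. Fix $\hat c_1<h_1<\dots<h_D$ in $Y$.

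In case (a), choose $b_1\in I$ with $b<b_1<\hat c_D$. For small $\mu$, the numbers $\gamma_j=[\hat c_j-(1-\mu)h_j]/\mu$ are below $b_1$ and strictly decreasing in $j$. Let $u(y)=y$ above $b_1$. Below $b_1$, give $u$ a constant slope, greater than one and so large that $l_j\equiv u^{-1}(\gamma_j)\in(b,b_1)$ for all $j$. The profile of $u$ is then $\hat c$.

Let $v=-e^{-\beta u}$ with $\beta\ge\alpha$. It is more risk averse than $u$. It is also more risk averse than $\tilde u$, because $v'/\tilde u'\propto u'e^{\alpha y-\beta u}$ is nonincreasing. As $\beta\to\infty$, its profile converges to $(l_1,\dots,l_D)\in\mathcal C\cap I^D$.

In case (b), let $u=\log(w+y)$ and $v=-1/(w+y)$. Then $v$ is more risk averse than $u$ and $\tilde u$. Define $l_j$ by

$$w+l_j=(w+h_j)\left(\frac{w+\hat c_j}{w+h_j}\right)^{1/\mu}.$$

The profile of $u$ is $\hat c$. The ratio in parentheses is below one and strictly decreasing in $j$. So for small $\mu$ we have $l_1>\dots>l_D$, and $f\in\mathcal C$ by Fact 1. Moreover, $0<w+f_j\le(w+l_j)/\mu\to0$ as $\mu\to0$. Hence $f_j\to b\in I$.

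*Step 4: Conclusion.* Apply (A.1), (S), (A.1), and (A.2) in turn:

$$T^0(c)\le T^u(\hat c)+r\le T^v(f)+2r\le T^{\tilde u}(\tilde c)+3r\le T^0(c')+4r.$$

Let $Q$ be the mechanism that Lemma A.1 assigns to $u_0$ on $Y$. Then $q(B)-4r\le T^0\le q(B)$.

Every DM in $\mathcal U$ is more risk averse than $u_0$. Given one of her profiles $c$, choose $c^-\sqsubset c\sqsubset c^+$. By (A.1), her probability at $c$ lies between $T^0(c^-)-r$ and $T^0(c^+)+r$. This gives the stated bounds, and $r=0$ gives the characterization. ∎

**Proof of Theorem 2.** Fix $c\in\mathcal C\cap Y^D$. Choose $y_0<\dots<y_4$ in $Y$ such that $c\in(y_1,y_3)^D$ and $v$ is not affine in $u$ on $\{y_1,y_2,y_3\}$. Describe a lottery on these prizes by $a_i=\Pr(\text{prize}\ge y_i)$, $i=1,\dots,4$. The expected utilities are $u(y_0)+m\cdot a$ and $v(y_0)+n\cdot a$, where $m$ and $n$ are the vectors of utility increments. By the choice of prizes, $m_2n_3\ne m_3n_2$.

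Consider menus $(a^j)_{j\in\mathcal D}$ with

$$1>a_1^j=\alpha>a_2^j>a_3^j>a_4^j=\beta>0,$$

in which $a_2^j$ and $a_3^j$ strictly decrease in $j$. Both DMs have profiles in $\mathcal C$. Some such menu gives $u$ the profile $c$. To find it, take $\alpha$ near one, $\beta$ near zero, and $a_2^j,a_3^j$ near $[u(c_j)-u(y_1)]/(m_2+m_3)$, and adjust the latter by a common constant.

Since $m_2n_3\neq m_3n_2$, there is a vector $\xi=(1,\xi_2,\xi_3,-1)$ with $m\cdot\xi=n\cdot\xi=0$. Replacing $a^j$ by $a^j+sj\xi$ changes neither DM's profile. Let $j<k$ and let $|s|$ be small.

- If $s>0$, then $a^k-a^j$ has signs $(+,-,-,-)$, so $k$ is safer.
- If $s<0$, then $a^j-a^k$ has signs $(+,+,+,-)$, so $j$ is safer.

Absence of reversals in both directions gives $T^u(c^u)=T^v(c^v)$ for every menu considered.

With $\alpha$ and $\beta$ fixed, the map from $(a_2^j,a_3^j)_j$ to the $2D$ expected utilities is an affine bijection. The pairs $(c^u,c^v)$ therefore fill an open set, so we can vary $c^u$ near $c$ while holding $c^v$ fixed. Thus $T^u$ is locally constant, and hence constant on the convex set $\mathcal C\cap Y^D$. The same argument applies to $T^v$, and the two constants agree. Lemma A.1 completes the proof. ∎

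**Proof of Theorem 3.** Let $m=F_1+F_2$, $f_i=dF_i/dm$, and $R_\nu=f_1(\nu)T^{1,\nu}-f_2(\nu)T^{2,\nu}$ on $\mathcal C$. For $\eta>0$, let $\mathcal C_\eta$ be the set of profiles in $\mathcal C$ whose gaps exceed $5\eta$. Let $\psi$ be a smooth density supported in $[-\eta,\eta]^D$, and put $\bar R_\nu(c)=\int R_\nu(c+t)\psi(t)\,dt$. This function is smooth, with derivatives bounded uniformly in $\nu$.

Fix $c\in\mathcal C_\eta$ and lotteries $L_j$ supported within $\eta$ of $c_j$. Define

$$L_j^s=(1-2s)L_j+s\,\delta_{-N_j}+s\,\delta_{N_j},$$

where the $N_j$ are large and more than $2\eta$ apart. Shift each $L_j^s$ by $t_j$, with $|t_j|\le\eta$. The resulting menu is ordered, and a larger $N_j$ means a riskier lottery. Under CARA, its profiles are $c_\nu(L^s)+t$, which lie in $\mathcal C$ for all $\nu$ when $s$ is small.

The hypothesis gives $\int R_\nu(c_\nu(L^s)+t)\,dm\le0$ if $N_j$ increases in $j$, and the opposite inequality if $N_j$ decreases in $j$. Integrate against $\psi$ and let $s\to0$ to obtain

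$$\int\bar R_\nu(c_\nu(L))\,dm(\nu)=0.\tag{A.3}$$

Now take $L_j=(1-s)\delta_{c_j}+s\,\delta_{c_j+y}$ with $0<y<\eta$, and $L_k=\delta_{c_k}$ for $k\neq j$. The derivative of $c_\nu(L_j)$ at $s=0$ is $\int_0^ye^{-\nu\tau}d\tau$. Differentiating (A.3) in $s$ and then in $y$ gives

$$\int\partial_j\bar R_\nu(c)\,e^{-\nu y}\,dm(\nu)=0\qquad\text{for }0<y<\eta.$$

By uniqueness of Laplace transforms, $\partial_j\bar R_\nu(c)=0$ for $m$-almost every $\nu$.

Apply this to all rational $c$ and to a sequence $\eta\to0$. For $m$-almost every $\nu$, each $\bar R_\nu$ is constant on the convex set $\mathcal C_\eta$. Hence $R_\nu$ is almost everywhere constant on $\mathcal C$, and $f_1T^{1,\nu}$ and $f_2T^{2,\nu}$ have essential ranges of equal length. Since $T$ is monotone in $\sqsubset$, its essential bounds are its actual bounds. This proves $f_1\omega_1=f_2\omega_2$.

With additive errors, letting the gap between $B$ and its complement grow gives $\sup T=\Pr(\max_B\varepsilon>-\infty)$. Letting all gaps vanish gives $\inf T=\Pr(\max_B\varepsilon\ge\max_{\mathcal D\setminus B}\varepsilon)$. So $\omega_i$ does not depend on $\nu$. If some $\omega_i$ is positive, then $F_1$ and $F_2$ are proportional, and therefore equal. Otherwise both populations follow limited consideration by Lemma A.1, and (A.3) gives $q_1=q_2$. ∎

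**Proof of Proposition 1.** It suffices to show that the index of a safer lottery $S$ minus that of a riskier lottery $R$ is nondecreasing in risk aversion. For each realization of the errors, the choice then moves weakly toward safety.

(i) By (1), the difference is $p_R-p_S+\int_{d_S}^{d_R}\Lambda(z+\nu t)\,dt$, which increases in $\nu$.

(ii) The difference is $m_1\Delta_1+\Delta_2+m_3\Delta_3$, where $m_i=u(y_i)-u(y_{i-1})$ and $\Delta_i=(G_R-G_S)(y_{i-1})$. Safety implies $\Delta_1\ge0\ge\Delta_3$. Greater risk aversion weakly raises $m_1$ and lowers $m_3$.

(iii) Let type $\nu^*$ be indifferent, and put $H(y)=\int_0^ye^{-\nu^*s}(G_R-G_S)(s)\,ds$. Then $H\ge0$ and $H(M)=0$. If $u_\nu'(y)=A(\nu)e^{-\nu y}$, integration by parts gives

$$E_Su_\nu-E_Ru_\nu=\int_0^MA(\nu)(\nu-\nu^*)e^{-(\nu-\nu^*)y}H(y)\,dy.\tag{A.4}$$

Here $A'/A=M\nu/\bar\nu$. The $\nu$-derivative of the integrand is therefore a nonnegative multiple of

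$$1+(\nu-\nu^*)\Big(\frac{M\nu}{\bar\nu}-y\Big)\ \ge\ 1-\frac{M\nu(\bar\nu-\nu)}{\bar\nu}\ \ge\ 1-\frac{M\bar\nu}4\ \ge\ 0.\qquad\blacksquare$$

**Proof of Proposition 2.** Normalize $u_\nu'=e^{-\nu y}$. The condition on $\nu$ lets us choose $\nu'\in(\nu,\bar\nu)$ with

$$\frac{\nu'}{\nu}e^{-(\nu'-\nu)M}<\frac{\bar\nu-\nu'}{\bar\nu-\nu}.\tag{A.5}$$

Consider a transfer of probability between $y$ and the two prizes $y\pm h$ that leaves type $\nu^*$ indifferent. By (A.4), the utility change of $\nu'$ divided by that of $\nu$ tends to $\frac{\nu'-\nu^*}{\nu-\nu^*}e^{-(\nu'-\nu)y}$ as $h\to0$.

Let $\sigma_0$ be such a transfer toward the center, with $\nu^*=0$ and $y$ near $M$. Let $\sigma_1$ be one away from the center, with $\nu^*=\bar\nu$ and $y$ near zero. Scale both signed measures so that type $\nu$ gains one unit. By (A.5), we can arrange that the gains of $\nu'$ satisfy $0<\rho_0<\rho_1$. Put $\theta=\rho_0/\rho_1$.

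Write $T$ as a function of expected utilities, and fix a utility level of type $\nu$. Every $\beta$ near this level is her expected utility from some lottery $L$ that puts a fixed small mass on each prize used by $\sigma_0$ and $\sigma_1$, and the rest on one further prize.

For $\zeta\in\mathcal C$ near zero, uniformly in $\beta$, both $(L+\zeta_j\sigma_0)_j$ and $(L+\theta\zeta_j\sigma_1)_j$ are contested menus. They give $\nu'$ the same profile. Safety decreases with $j$ in the first menu and increases with $j$ in the second. Absence of reversals gives

$$T^\nu(\beta\mathbf 1+\zeta)\le T^\nu(\beta\mathbf 1+\theta\zeta).$$

Take any $U,U'\in\mathcal C$ with entries close to the fixed level. Choose $\beta\in(U'_{J+1},U'_J)$ and $\zeta=U-\beta\mathbf 1$. For large $n$ we have $\beta\mathbf 1+\theta^n\zeta\sqsubset U'$, so iteration gives $T^\nu(U)\le T^\nu(U')$. Hence $T^\nu$ is constant there, and Lemma A.1 applies. ∎

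For Theorem 4, let $e=(j,k)$ range over pairs with $j<k$, and let $\mathbf 1_j$ be the $j$th unit vector. Given real weights $\gamma$ and a finite signed measure $G$ on $[0,\bar\nu]$, define the vector measure

$$\Gamma(\gamma,G)=\sum_{e=(j,k)}\gamma_e\,(\mathbf 1_k-\mathbf 1_j)\;G\circ t_e^{-1}.$$

**Lemma A.2.** *Let Assumptions T and I1 hold. Let $G\ne0$, let $F'$ be a probability measure on $[0,\bar\nu]$, and let $a$ and $b$ be the largest points of their supports. If $\Gamma(\lambda,G)=\Gamma(\gamma,F')$ on $(x_L,\infty)$, then $a=b$, and $G$ is a multiple of $F'$ near $b$.*

*Proof.* Let $x^*=\max\{t_e(a):\lambda_e>0\}$, and let $E$ be the set of pairs attaining it. Assumption I1 gives $x^*>x_L$. The pairs in $E$ are disjoint, because there are no three-way ties. Near $x^*$, coordinate $i$ of $\Gamma(\lambda,G)$ therefore equals $\pm\lambda_e\,G\circ t_e^{-1}$ if $i\in e\in E$, and is zero otherwise. So $x^*$ is the largest point of the support of $\Gamma(\lambda,G)$. The coordinates whose support contains $x^*$ are exactly those covered by $E$.

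In particular $\gamma\ne0$, and the same description applies to $\Gamma(\gamma,F')$. We obtain a set $E'$ of disjoint pairs with $t_e(b)=x^*$ that covers the same contracts as $E$.

Since $F'\ge0$, each covered coordinate has a constant sign near $x^*$. Hence $G$ has a constant sign near $a$. Since $\lambda\ge0$, the safer members $V^+$ of the pairs in $E$ all have one sign, and the riskier members $V^-$ all have the other. The two members of a pair in $E'$ have opposite signs, so $E'$ matches $V^+$ with $V^-$.

At price $x^*$, type $b$ is indifferent within each pair of $E'$. Her utilities therefore have the same sum over $V^+$ as over $V^-$. If $b>a$, she strictly prefers the safer member of every pair in $E$. If $b<a$, she strictly prefers the riskier member. Either case contradicts the equality of the sums, so $a=b$.

Absence of three-way ties now gives $E=E'$. Thus $\lambda_eG=\gamma_eF'$ near $b$ for any $e\in E$. ∎

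**Proof of Theorem 4.** As $x$ falls, a DM switches from $j$ to $k$ at $t_{jk}(\nu)$ exactly on the event that defines $\lambda_{jk}$. Hence, for almost every $x$,

$$P(x)=P(\infty)+\Gamma(\lambda,F)\big((x,\infty)\big).$$

The measure vanishes near and above $x_H$, so the data determine $\Gamma(\lambda,F)$ on $(x_L,\infty)$.

Suppose $(F',Q')$, with weights $\lambda'$, generates the same data. By Lemma A.2, the supports of $F$ and $F'$ have the same largest point $b$, and $F=\kappa F'$ near $b$ for some $\kappa$. Put $G=F-\kappa F'$. By bilinearity,

$$\Gamma(\lambda,G)=\Gamma(\lambda'-\kappa\lambda,F')\quad\text{on }(x_L,\infty).$$

If $G\ne0$, Lemma A.2 places $b$ in the support of $G$. But $G$ vanishes near $b$. So $G=0$, and total mass gives $\kappa=1$. ∎

**Proof of Corollary 1.** By Theorem 2, every admissible model is limited consideration with a mechanism common to all types. If demand varies, some $\lambda_{jk}$ is positive, and Theorem 4 applies. If demand is constant, it is generated by singleton consideration sets together with any $F$. ∎

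**Proof of Theorem 5.** Fix a DM, and let $\bar V(x,z)=\max_j\{c_\nu(j)+\varepsilon_j\}$. This function is convex and piecewise linear in $x$, with slope $-g_{j^*(x,z)}$, where $j^*$ is her choice. Therefore

$$\int_{-R}^R[g_{j^*(x,z)}-g_{j^*(x,z_0)}]\,dx=[\bar V(-R,z)-\bar V(-R,z_0)]-[\bar V(R,z)-\bar V(R,z_0)].$$

By (1), each bracket on the right is at most $d_1$ in absolute value. For large $R$, she chooses $\max K$ at $-R$ and $\min K$ at $R$, under both $z$ and $z_0$. The errors then cancel within each bracket, and the right side equals

$$\int_{d_{\max K}}^{d_{\min K}}[\Lambda(z+\nu t)-\Lambda(z_0+\nu t)]\,dt.$$

Take expectations. Bounded convergence and the independence of $K$ and $\nu$ give (2).

The limits of $P$ as $x\to-\infty$ and $x\to\infty$ are the distributions of $\max K$ and $\min K$. They identify

$$\pi(t)=\Pr(d_{\min K}>t)-\Pr(d_{\max K}\ge t)$$

for almost every $t$. This function is positive on an interval, because $\Pr(|K|\ge2)>0$.

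Let $m$ be the image of the measure $\pi(t)\,dt\,dF(\nu)$ under $(t,\nu)\mapsto\nu t$. Then $\Psi'(z)=\int\Lambda'(z+s)\,dm(s)$. This function is real analytic and known on an interval, so it is known on $\mathbb R$. The Fourier transform of the logistic density $\Lambda'$ has no zeros, so $m$ is identified. Finally,

$$\int s^n\,dm(s)=\int\nu^n\,dF(\nu)\int t^n\pi(t)\,dt,$$

and the last factor is known and positive. All moments of $F$ are therefore identified, and they determine a distribution on $[0,\bar\nu]$. ∎
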